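\documentclass[a4paper,11pt]{article}

\usepackage[lmargin=30mm,rmargin=30mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}
 {\begin{trivlist} \item[] {\bf Proof.\ }}{\hfill$\Box$ \end{trivlist}}

\title{\vspace{-20mm}A Counting Proof of the $(y,z)$-Clique Inequalities\\
for Two-Level Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In the {\em 2-level partition problem} (2L-PP), the nodes of a graph are divided into at most $k$
clusters, each cluster is divided into at most $k'$ subclusters, and an edge is penalised at each
level at which its end-nodes stay together. Fairbrother, Letchford and Briggs linked the two levels
by a family of cutting planes, the {\em $(y,z)$-clique}\/ inequalities. We give a short,
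self-contained proof that these are valid. It needs no algebraic manipulation: the edges inside
clusters are split into two kinds, and each kind accounts for one part of the inequality. The proof
also shows exactly when equality holds.
\\*[2mm]
{\bf Keywords}: graph partitioning, valid inequalities, counting arguments.
\end{abstract}

\section{Introduction}

Graph partitioning is a natural model for the assignment of identifiers to the cells of a mobile
network, because nearby cells interfere when their identifiers agree modulo certain small numbers.
Fairbrother, Letchford \& Briggs \cite{FLB} studied the case of two moduli, $k$ and $kk'$, under the
name {\em 2-level partition problem}\/ or 2L-PP.

Their main theorem establishes a new family of cutting planes, the {\em $(y,z)$-clique}\/
inequalities. These express the fact that a clique with many conflicts modulo $k$ must also have
many conflicts modulo $kk'$. The original proof consists of two integer minimisations, joined by a
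calculation with quotients and remainders. Here we obtain the same theorem by stacking the nodes in
piles and counting pairs. As a by-product, we find all solutions at which an inequality is tight.
We also give short proofs of the other two theorems in \cite{FLB}, which concern dominance and symmetry.

Section~\ref{se:lit} recalls the problem and the earlier work. Section~\ref{se:theory} contains the
new proof and the related results, and Section~\ref{se:conclusion} closes the paper.

\section{Literature Review} \label{se:lit}

We fix notation in Subsection~\ref{sub:lit1}, describe the known inequalities and the existing proof
in Subsection~\ref{sub:lit2}, and credit the classical ideas that we use in
Subsection~\ref{sub:lit3}. Theorem numbers in \cite{FLB}, and our comments on its proofs, refer to the
arXiv version, which is the text that we worked from. For more recent algorithmic work on identifier
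assignment, see \cite{Q25,Q26}.

\subsection{The 2-level partition problem} \label{sub:lit1}

Take a graph $G=(V,E)$ with $V=\{1,\ldots,n\}$, and integers $k,k' \geqslant 2$. A solution of the
2L-PP is a {\em colouring}, that is, any map from $V$ to $\{0,\ldots,kk'-1\}$. The {\em residue}\/ of
a node will mean its colour modulo $k$. Thus there are $k'$ colours for each residue.

Following \cite{FLB}, we encode a colouring by binary variables. We have $x_{vc}=1$ exactly when node
$v$ has colour $c$. For $\{u,v\} \in E$, we have $y_{uv}=1$ exactly when $u$ and $v$ share a residue,
and $z_{uv}=1$ exactly when they share a colour. The cost to be minimised is
$w\sum_{e \in E} y_e + w'\sum_{e \in E} z_e$, for given weights $w \geqslant w' > 0$. An inequality is
{\em valid}\/ if it holds for the encoding of every colouring.

For a clique $C$, we write $y(C)$ and $z(C)$ for the sums of the $y$ and $z$ variables over the edges
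within $C$. So $y(C)$ counts the pairs in $C$ with a common residue, and $z(C)$ counts the pairs with a
common colour.

\subsection{Cutting planes} \label{sub:lit2}

Divide the size of a clique $C$ by $k$, $k'$ and $kk'$ in turn:
\[
|C| \; = \; tk+r \; = \; t'k'+r' \; = \; Tkk'+R,
\]
where $0 \leqslant r<k$, $0 \leqslant r'<k'$ and $0 \leqslant R<kk'$. Three families of inequalities
are used in \cite{FLB}:
\begin{align}
\label{eq:y}
y(C) &\geqslant \binom{t+1}{2} r + \binom{t}{2}(k-r) && (|C|>k),\\
\label{eq:z}
z(C) &\geqslant \binom{T+1}{2} R + \binom{T}{2}(kk'-R) && (|C|>kk'),\\
\label{eq:yz}
k'\,z(C) &\geqslant y(C) - t'\binom{k'}{2} - \binom{r'}{2} && (|C|>k').
\end{align}
The {\em $y$-clique}\/ inequalities \eqref{eq:y} and {\em $z$-clique}\/ inequalities \eqref{eq:z} are
instances of the generalised clique inequalities of Chopra \& Rao \cite{CR}. They say that conflicts
are fewest when the nodes are spread as evenly as possible.

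The $(y,z)$-clique inequalities \eqref{eq:yz} are due to \cite{FLB}, and the proof given there is the
only earlier one known to us. It treats the set $S_c$ of nodes in $C$ with residue $c$ separately for
each $c$. First, $z(S_c)$ is bounded by its value at an even split. A chain of six identities then
rewrites the bound in terms of $y(S_c)$, $|S_c|$ and the remainder $r_c = |S_c| \bmod k'$. Next, the
bounds are added, and $\sum_c r_c(k'-r_c)$ is minimised over the possible remainders. Last, the
resulting constant has to be converted to the one in \eqref{eq:yz}.

\subsection{Counting arguments} \label{sub:lit3}

We borrow two standard devices. One is to count the pairs within the columns of a diagram by adding
up the heights of its cells. For a Young diagram $\lambda$, this gives the identity
$\sum_i (i-1)\lambda_i = \sum_j \binom{\lambda'_j}{2}$; see Macdonald \cite[Section~I.1]{Mac}. The
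other is to compare convex sums by transferring one unit at a time, as in the theory of majorisation
\cite{HLP}. It yields the familiar bound on the number of pairs within clusters of limited size
(see \cite{LO} for the polyhedral study of such partitions). Both steps are carried out in full below.
Our contribution is the splitting of $y(C)$ that lets them give \eqref{eq:yz} directly.

\section{Valid Inequalities and Symmetry} \label{se:theory}

The main theorem is proved in Subsection~\ref{sub:valid}, from the definitions alone. The supplementary
results concern tightness and dominance (Subsection~\ref{sub:tight}) and symmetry
(Subsection~\ref{sub:sym}).

\subsection{Validity} \label{sub:valid}

\begin{theorem}[{\cite[Theorem 3.1]{FLB}}] \label{th:main}
The inequalities \eqref{eq:yz} are valid. That is, for every colouring and every clique $C$,
\[
y(C) \; \leqslant \; k'\,z(C) \; + \; t'\binom{k'}{2} + \binom{r'}{2},
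\]
where $t'=\lfloor |C|/k' \rfloor$ and $r'=|C| \bmod k'$.
\end{theorem}
\begin{proof}
Stack the nodes of $C$ in piles, one for each colour, and let the {\em height}\/ $h(v)$ be the number
of nodes beneath $v$ in its pile. Counting each pair in a pile at its upper node gives
$\sum_{v \in C} h(v) = z(C)$. Call the set of nodes with a given residue and a given height a
{\em row}. The nodes of a row have distinct colours, so there are at most $k'$ of them. The pairs
counted by $y(C)$ are now of two kinds.

\smallskip
{\em Pairs at different heights.} The nodes that are lower than $v$ and share its residue lie in
$h(v)$ rows, so they number at most $k'h(v)$. Summing over $v$, there are at most $k'z(C)$ pairs of
this kind.

\smallskip
{\em Pairs within a row.} Forget the colours, and view the rows just as a partition of $C$ into sets
of size at most $k'$. While two of the sets have sizes $0<a \leqslant b<k'$, move a node from the
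first to the second. This destroys $a-1$ pairs and creates $b$, so the number of pairs strictly
increases. The process therefore stops, with $t'$ sets of size $k'$ and the other $r'$ nodes in a
single set. Hence there were at most $t'\binom{k'}{2}+\binom{r'}{2}$ pairs of this kind.
\end{proof}

\noindent
{\bf Example:} Let $k=2$ and $k'=3$, and colour a clique on eight nodes as shown.
\[
\begin{array}{r|ccc|ccc}
 & \multicolumn{3}{c|}{\text{residue } 0} & \multicolumn{3}{c}{\text{residue } 1}\\ \hline
\text{height } 2 & \bullet &         &         &         &         & \\
\text{height } 1 & \bullet & \bullet &         &         &         & \\
\text{height } 0 & \bullet & \bullet & \bullet & \bullet & \bullet & \\ \hline
\text{colour}    & 0 & 2 & 4 & 1 & 3 & 5
\end{array}
\]
The heights add up to $z(C)=4$, and the rows have sizes $3$, $2$, $1$ and $2$. Of the $y(C)=16$ pairs
with a common residue, $11$ are at different heights and $5$ lie within a row. The two bounds in the
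proof are $12$ and $7$.\hfill$\Box$

\subsection{Tightness and dominance} \label{sub:tight}

Say that a row is {\em short}\/ if it is non-empty and has fewer than $k'$ nodes.

\begin{corollary} \label{co:tight}
A colouring satisfies \eqref{eq:yz} with equality if and only if at most one row is short.
\end{corollary}
\begin{proof}
If two rows are short, then a move is possible, so the second bound in the proof above is strict.
Now suppose that at most one row is short. No move is possible, so the second bound is exact. Within a
residue, row sizes cannot increase with height, so a non-empty row above a short one would be short too.
Thus the $h(v)$ rows beneath any node $v$ all have $k'$ nodes, and the first bound is exact as well.
\end{proof}

In particular, equality holds when $C$ is spread as evenly as possible over the $k'$ colours of one
residue, so the constant in \eqref{eq:yz} is best possible. The corollary also replaces the
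calculations behind the next result, which says that a $z$-clique inequality is dominated unless
$1<R<kk'-1$.

\begin{theorem}[{\cite[Theorem 3.2]{FLB}}] \label{th:dom}
If $|C|>kk'$ and $R \in \{0,1,kk'-1\}$, then \eqref{eq:z} is implied by the inequalities \eqref{eq:y}
and \eqref{eq:yz} for the same clique.
\end{theorem}
\begin{proof}
This is deferred to the Appendix.
\end{proof}

\subsection{Symmetry} \label{sub:sym}

The remaining theorem of \cite{FLB} is proved there by an induction with three cases. It is enough,
however, to number classes in order of their least nodes. This is a standard way of breaking symmetry
in partitioning problems (e.g., \cite{KPP}), and we simply apply it at both levels.

\begin{theorem}[{\cite[Theorem 3.3]{FLB}}] \label{th:sym}
Some optimal colouring has $x_{vc}=0$ whenever $\lfloor c/k \rfloor + (c \bmod k) \geqslant v$.
\end{theorem}
\begin{proof}
This, too, is in the Appendix.
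\end{proof}

\section{Conclusions} \label{se:conclusion}

Each part of a $(y,z)$-clique inequality has a combinatorial meaning: the term $k'z(C)$ bounds the
pairs at different heights, and the constant bounds the pairs within rows. Seen in this way, the
inequality needs neither the even-split bound of Chopra \& Rao, nor a quotient and remainder for each
cluster, nor any rearrangement of formulae.

We have not addressed the conjecture in \cite{FLB} about which of the inequalities
\eqref{eq:y}--\eqref{eq:yz} define facets. Corollary~\ref{co:tight} may help with it, since it lists the
solutions on each face defined by \eqref{eq:yz}.

\section*{Appendix}

\noindent
{\bf Proof of Theorem \ref{th:dom}:}
The sum of \eqref{eq:y} and \eqref{eq:yz}, divided by $k'$, has the form $z(C) \geqslant \beta$ for a
constant $\beta$. If one colouring makes all of \eqref{eq:y}--\eqref{eq:yz} tight, then $\beta$ must
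equal the right-hand side of \eqref{eq:z}, and we are done.

List the nodes of $C$ as $v_0,v_1,\ldots$, and give $v_j$ the colour $j \bmod kk'$, so that its residue
is $j \bmod k$. Then $r$ residues occur $t+1$ times and the others $t$ times, so \eqref{eq:y} is tight.
Likewise, $R$ colours occur $T+1$ times and the others $T$ times, so \eqref{eq:z} is tight. Every row
of height less than $T$ has $k'$ nodes, and the $R$ remaining nodes have height $T$. If
$R \leqslant 1$, these nodes meet at most one row. If $R=kk'-1$, they fill all but one of the $k$ rows
of that height. In both cases at most one row is short, and \eqref{eq:yz} is tight by
Corollary~\ref{co:tight}.\hfill$\Box$

\bigskip
\noindent
{\bf Proof of Theorem \ref{th:sym}:}
Take an optimal colouring. It partitions $V$ into clusters by residue, and each cluster into
subclusters by colour. Number the non-empty clusters $0,1,\ldots$ in increasing order of their least
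nodes, and do the same for the non-empty subclusters of each cluster. Recolour subcluster $p$ of
cluster $q$ with the colour $c=pk+q$. Since $p<k'$ and $q<k$, this is a colouring with the same two
partitions, and hence the same cost. A node $v$ that receives colour $c$ is larger than the least nodes
of the $q$ earlier clusters, and of the $p$ earlier subclusters of its own cluster. These $p+q$ nodes
are distinct, so $v > p+q = \lfloor c/k \rfloor + (c \bmod k)$.\hfill$\Box$

\end{document}
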